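\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float,geometry,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Nonlinear Bandit with Arbitrary Optimal Sets:\\ Exact Regret and the Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Wu, Zhou and Liu recently proved sublinear regret for a nonlinear bandit (NB) whose reward is Lipschitz and falls off polynomially from a unique maximizer, under noise with a finite moment of order $1+\epsilon$. They asked for a lower bound, for an order-optimal algorithm, and for extensions to H\"older rewards and to infinite optimal sets. We answer these questions. For H\"older exponent $\alpha$, growth exponent $\gamma$ and every $\epsilon\in(0,1]$, the minimax regret is $\Theta(T^{1-1/(z+1+1/\epsilon)})$ with $z=d(1/\alpha-1/\gamma)$. The rate has no logarithmic factor, holds without any restriction on the optimal set, and is attained while storing $\mathcal{O}(d)$ numbers. When the optimal set may have positive dimension, it is polynomially smaller than the bound given by the zooming dimension. Next, we let the growth exponent, the dimension of the optimal set and the moment order all be unknown, and we determine exactly which regret exponents one policy can attain. In particular, an unknown growth exponent costs only logarithmic factors when the maximizer is unique, but costs a power of $T$ once optimal sets of positive dimension are allowed.
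\end{abstract}

\section{Introduction}
In a bandit problem with a continuum of actions, the player must learn an unknown reward function from noisy evaluations while collecting as much reward as possible. Linear and generalized linear models make this possible by describing the function with a few parameters. Without such a model, the player has to rely on continuity and on the shape of the function near its maximum \cite{agrawal,aos}. Heavy-tailed noise makes the task harder, since the advantage of an action may come entirely from rewards that are rarely seen \cite{bcl}.

Zheng et al.\ \cite{zheng} study this problem on the unit ball of $\mathbb{R}^d$. They assume a Lipschitz reward $b$ with $b(X^*)-b(x)\ge C_1\|X^*-x\|_\infty^{C_2}$. Their algorithm NB-EHM fits a robust generalized linear model on each cell of an adaptive partition, and for the general NB problem their regret bound is sublinear when $\epsilon>(d+1)/(d+5)$. They leave open how far this bound can be improved and what happens when the maximizer is not unique.

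Analyses based on the zooming dimension suggest that a large optimal set makes the problem harder, because there are more near-optimal cells to examine. We show that it does not increase the minimax regret. It does, however, determine how much the player loses by not knowing the growth exponent or the moment order.

\subsection{Main Contributions}
Write $q=1+1/\epsilon$ and $z=d(1/\alpha-1/\gamma)$. If the optimal set has dimension at most $k$, the zooming dimension is at most $\bar z=z+k/\gamma$.

First, we prove a lower bound that ties together the regrets of one policy on two classes of problems (Theorem~\ref{thm:lower}). For a single class it gives $\Omega(T^{1-1/(z+q)})$. This holds even if the maximizer is unique and the noise moment is revealed exactly, as in \cite{zheng}.

Next, we match this bound up to a constant factor for arbitrary optimal sets, using $\mathcal{O}(d)$ memory and $\mathcal{O}(d)$ operations per round (Theorem~\ref{thm:known}). For $d=2$, $\alpha=1$, $\gamma=2$ and $\epsilon=1/2$, the regret exponent is $3/4$, whereas \cite[Corollary~2]{zheng} gives $47/48$. For $\alpha=\gamma=\epsilon=1$, the regret is $\Theta(\sqrt T)$ for every $k$, whereas the zooming bound is $\widetilde{\mathcal{O}}(T^{(k+1)/(k+2)})$.

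Finally, we let $(\gamma,k,\epsilon)$ be unknown and prove that Theorem~\ref{thm:lower} is the only obstruction. A family of regret exponents can be attained by one policy if and only if every pair of them satisfies one explicit inequality (Theorem~\ref{thm:adapt}). The main difficulty is that a search tuned for light tails can be misled by heavier noise into examining too many cells. We control its cost with a single audit shared by all the cells it retains.

\subsection{Related Work}
Regret bounds in terms of the zooming or near-optimality dimension are due to \cite{ksu,hoo}. The closest earlier result is that of Lu et al.\ \cite{lu}. For heavy-tailed Lipschitz bandits of zooming dimension $d_z$, they prove a bound $\widetilde{\mathcal{O}}(T^{1-1/(d_z+q)})$ and a lower bound in terms of $d_z$. For a unique maximizer their upper bound already has the exponent of Theorem~\ref{thm:known}. In that case our improvements are the removal of logarithms and the constant memory. For $k>0$ we improve the exponent itself. Potfer and Perchet \cite{pp} refine zooming bounds in an instance-dependent way that accounts for the dimension of the optimal set. Zhu and Huang \cite{zh} obtain zooming rates in logarithmic space under light-tailed noise.

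Polynomial costs of adaptation are known for unknown smoothness \cite{lc,hadiji}, for an unknown number of best arms \cite{zn}, and for unknown tail parameters with finitely many arms \cite{genalti24,genalti26,visible}. Our lower bound uses the change of measure common to this literature and the rare large rewards of \cite{bcl}. Here the smoothness is known, and the cost comes from the geometry of the optimal set and from the tails.

Several ingredients of our algorithms also have precedents. Shrinking the search region under a growth condition is standard in convex optimization, where an unknown growth exponent is inexpensive \cite{jn,rd}. Tests with rising confidence and falling thresholds remove logarithmic factors in the search for a biased coin \cite{gm}, and related tests are used in streaming best-arm identification \cite{aw}. The fallback rule in Section~\ref{sec:adapt} compares collected and promised reward, as in regret balancing \cite{app}.

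\section{Preliminaries}
Throughout, $B_d$ is the Euclidean unit ball, while $\|\cdot\|$ and $\dist$ refer to the $\infty$-norm. We write $p=1+\epsilon$ and $q=1+1/\epsilon$, so that $1/p+1/q=1$.

\subsection{Nonlinear Bandit with Heavy-tailed Noise}
In round $t\le T$ the player selects $X_t\in B_d$ and receives $r_t=b(X_t)+\xi_t$. With $\mathcal{F}_{t-1}$ denoting the history up to and including $X_t$, the noise satisfies
\begin{align}\label{eq:noise}
\E[\xi_t\mid\mathcal{F}_{t-1}]=0,\qquad \E[|\xi_t|^{1+\epsilon}\mid\mathcal{F}_{t-1}]\le\nu^{1+\epsilon}.
\end{align}
Let $b^*=\max b$, let $G(x)=b^*-b(x)$ be the gap, and let $M=\{x:G(x)=0\}$ be the optimal set. The regret is $\Reg(T)=\sum_{t\le T}G(X_t)$.

The player knows $T$, $d$, $\nu>0$, an exponent $\alpha\in(0,1]$, and a constant $H\ge\max\{9^d,17\cdot2^{1/\alpha}\}$. The restriction on $H$ leaves room for the lower bound. It does not limit the upper bounds, since increasing $H$ weakens each of the following assumptions.

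\begin{assumption}\label{as:holder}
For all $x,y\in B_d$, we have $|b(x)|\le H$ and $|b(x)-b(y)|\le H\|x-y\|^\alpha$.
\end{assumption}

\begin{assumption}\label{as:growth}
For all $x\in B_d$, we have $\dist(x,M)\le H\,G(x)^{1/\gamma}$.
\end{assumption}

\begin{assumption}\label{as:dim}
For every $s\in(0,1]$, the set $M$ can be covered by at most $Hs^{-k}$ cubes of side $2s$.
\end{assumption}

Assumption~\ref{as:dim} holds with $k=0$ if the maximizer is unique, and it always holds with $k=d$.

\begin{definition}
For $\gamma\in[\alpha,\infty)$, $k\in[0,d]$ and $\epsilon\in(0,1]$, the \textbf{class} $c=(\gamma,k,\epsilon)$ consists of all problems satisfying \eqref{eq:noise} and Assumptions~\ref{as:holder}--\ref{as:dim}. We set
\[
z=d\left(\frac1\alpha-\frac1\gamma\right),\qquad \bar z=z+\frac k\gamma .
\]
Primed symbols refer to a second class $c'$. For a given policy, $\Reg_c(T)$ is the supremum of $\E[\Reg(T)]$ over $c$.
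\end{definition}

The NB problems of \cite{zheng} lie in the classes with $\alpha=1$, $\gamma=C_2$ and $k=0$. Conversely, their affine lifting with the identity link represents every bounded Lipschitz function. The letter $C$ denotes constants that depend on $d,\alpha,\nu,H$ and the classes under discussion, but not on $T$.

\subsection{Clipped Sums}
Let $[y]_a=\max\{-a,\min\{a,y\}\}$ be the derivative of the Huber loss. Put $\sigma=\nu+12H$ and
\[
a(\eta,u)=\sigma(\sigma/\eta)^{u-1}.
\]
We need only one concentration inequality, of the standard type used in \cite{catoni,bcl}.

\begin{lemma}\label{lem:clip}
Let $0<\eta\le\sigma$, $u\ge q$, $a=a(\eta,u)$ and $\delta\in(0,1)$. Consider a predictably chosen sequence of rounds with predictable reference values $|\tau_t|\le11H$. Let $S_n=\sum[r_t-\tau_t]_a$, where the sum runs over the first $n$ of these rounds. Conditionally on the history before they start, with probability at least $1-\delta$,
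\[
\Big|S_n-\sum\big(b(X_t)-\tau_t\big)\Big|\le n\eta+a\log(2/\delta)\qquad\text{for all }n .
\]
\end{lemma}

Take $\tau_t=0$ and $u=q$, and replace $\eta$ by $\eta/2$. After $n=\lceil(2\sigma/\eta)^q\log(2/\delta)\rceil$ plays of a point $x$, the average $S_n/n$ is then within $\eta$ of $b(x)$ with probability at least $1-\delta$. We call it an \textbf{$(\eta,\delta)$-estimate} of $b(x)$.

\section{Lower Bound}
The hard reward function has a flat region with many equal peaks. The peaks are placed densely enough to satisfy the growth condition of $c$. Adding one taller peak makes the maximizer unique, and the resulting function satisfies the growth condition of $c'$. A policy that does well on $c'$ must therefore inspect the whole flat region, and it pays for this on $c$.

\begin{theorem}\label{thm:lower}
Let $c,c'$ be two classes and let $\zeta=\min\{z',\bar z\}$. There is $\Delta_*>0$ such that the following holds for all $T$ and all $0<\Delta\le\Delta_*$. If a policy satisfies $\max\{\Reg_c(T),\Reg_{c'}(T)\}\le\Delta T/8$, then
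\[
\Reg_c(T)\ge\frac18\left(\frac\nu2\right)^{q'}\Delta^{-(1/\epsilon'+\zeta)}.
\]
This remains true if both classes are restricted to noise that attains equality in \eqref{eq:noise}.
\end{theorem}

\begin{corollary}\label{cor:lower}
For every class $c$, all sufficiently large $T$ and every policy,
\[
\Reg_c(T)\ge\frac18\left(\frac{(\nu/2)^q}{2}\right)^{\frac1{z+q}}T^{1-\frac1{z+q}}.
\]
The bound is realized by a problem with a unique maximizer and with equality in \eqref{eq:noise}.
\end{corollary}

\section{Level Search with Known Parameters}\label{sec:known}
\subsection{Bracketing the Optimal Value}
Both of our algorithms proceed in levels $j=0,1,\dots$ of width $\Delta_j=2H(3/4)^j$. The state at level $j$ consists of a point $y_j$ and a number $v_j$, starting from $y_0=0$ and $v_0=-H$. A level accepts at most one point, and the next state is
\begin{align}\label{eq:update}
(y_{j+1},v_{j+1})=
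\begin{cases}
(x,\ v_j+\Delta_j/4)&\text{if $x$ is accepted},\\
(y_j,\ v_j)&\text{if no point is accepted}.
\end{cases}
\end{align}
The intervals $[v_j,v_j+\Delta_j]$ are nested in $[-H,H]$. We call the state \textbf{valid} if
\[
v_j\le b(y_j)\le b^*\le v_j+\Delta_j .
\]
The initial state is valid. A valid state is followed by a valid one unless one of two errors occurs:
\begin{itemize}
\item[(E1)] a point with $b(x)<v_j+\Delta_j/4$ is accepted;
\item[(E2)] no point is accepted although $b^*>v_j+3\Delta_j/4$.
\end{itemize}
In a valid state, Assumption~\ref{as:growth} places some maximizer within distance $H\Delta_j^{1/\gamma}$ of $y_j$. This maximizer may change from level to level, and the rest of $M$ never has to be located.

\subsection{Screening and the Algorithm}
The procedure $\textsc{Screen}(x,v,\Delta,I)$ runs the stages below with fresh samples. It stops at the first rejection, and it accepts $x$ if there is none.
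\begin{itemize}
\item \emph{Coarse stages.} For each integer $i\ge1$ with $2^i\Delta\le2H$, in decreasing order, compute a $(2^i\Delta,8^{-i})$-estimate of $b(x)$. Reject if it is below $v-2^i\Delta$.
\item \emph{Fine stages.} Let $\lambda_i=v+\Delta/4+\Delta/(4i)$. For $i=1,\dots,I$, compute a $((\lambda_i-\lambda_{i+1})/2,8^{-i})$-estimate of $b(x)$. Reject if it is below $(\lambda_i+\lambda_{i+1})/2$.
\end{itemize}
The coarse stages discard very poor points cheaply. The thresholds of the fine stages decrease, so a long screening is either unlikely or likely to end in acceptance. Since acceptance ends the level, high confidence is paid for about once per level.

\begin{algorithm}[H]
\caption{Streaming Level Search}\label{alg:known}
\begin{algorithmic}[1]
\Require time horizon $T$, growth exponent $\gamma$, moment order $\epsilon$
\State let $J$ be the least integer with $\Delta_J\le T^{-1/(z+q)}$
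\For{$j=0,\dots,J-1$}
\State set $h_j=d^{-1/2}(\Delta_j/(4H))^{1/\alpha}$, $L_j=\lceil H\Delta_j^{1/\gamma}/h_j\rceil$ and $K_j=(2L_j+1)^d$
\State set $m_j=J-j$ and $I_j=\lceil\log_8(K_jm_j2^{m_j})\rceil$
\For{each $e\in\{-L_j,\dots,L_j\}^d$, in $m_j$ successive passes}
\State let $x$ be the Euclidean projection of $y_j+h_je$ onto $B_d$
\State run $\textsc{Screen}(x,v_j,\Delta_j,I_j)$, and leave the inner loop if it accepts
\EndFor
\State update the state by \eqref{eq:update}
\EndFor
\State play $y_J$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

The algorithm stores $\mathcal{O}(d)$ numbers and performs $\mathcal{O}(d)$ elementary operations per round.

\begin{theorem}\label{thm:known}
For every class $c=(\gamma,k,\epsilon)$, including those with $k=d$, Algorithm~\ref{alg:known} satisfies
\[
\Reg_c(T)\le C\,T^{1-\frac1{z+q}},
\]
where $C$ does not depend on $k$. Hence the minimax regret of $c$ is $\Theta(T^{1-1/(z+q)})$.
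\end{theorem}

\section{Level Search with Unknown Parameters}\label{sec:adapt}
\subsection{Attainable Exponents}
Let $\mathcal{I}$ be any family of classes, finite or infinite, whose moment orders satisfy $\inf\epsilon>0$. The player knows $\mathcal{I}$, but not which of its classes contains the problem.

\begin{definition}
A function $\rho:\mathcal{I}\to[0,1]$ is \textbf{attainable} if there are policies, one for each horizon, such that $\Reg_c(T)\le T^{1-\rho(c)+o(1)}$ for every $c\in\mathcal{I}$.
\end{definition}

\begin{theorem}\label{thm:adapt}
A function $\rho$ is attainable if and only if, for all $c,c'\in\mathcal{I}$ (possibly equal),
\begin{align}\label{eq:frontier}
\rho(c)+\min\{\rho(c),\rho(c')\}\left(\frac1{\epsilon'}+\min\Big\{z',\ z+\frac k\gamma\Big\}\right)\le1 .
\end{align}
When \eqref{eq:frontier} holds, Algorithm~\ref{alg:adapt} below satisfies $\Reg_c(T)\le C\,T^{1-\rho(c)}\log^5T$ for every $c\in\mathcal{I}$ and $T\ge3$.
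\end{theorem}

\begin{corollary}\label{cor:adapt}
The following statements hold.
\begin{itemize}
\item[(i)] The minimax exponents $\rho(c)=1/(z+q)$ are attainable together if and only if
\[
z'+q'\le(z+q)\big(1+(z'-\bar z)_+\big)\qquad\text{for all }c,c'\in\mathcal{I}.
\]
This is the case when all classes have $k=0$ and the same $\epsilon$.
\item[(ii)] If $\rho$ is attainable, $z'\le\bar z$ and $\rho(c')=1/(z'+q')$, then $\rho(c)\le\rho(c')$.
\item[(iii)] Suppose that all classes have the same $\gamma$, or that all have $k=d$. Then $\rho$ is attainable if and only if there is $s\in[0,1]$ with $\rho(c)\le\min\{s,(1-s)/(z+1/\epsilon)\}$ for all $c\in\mathcal{I}$.
\end{itemize}
\end{corollary}

Part (ii) explains the role of the zooming dimension. Fix $\epsilon$, let $0<k<d$, and take $c'=(\gamma/(1-k/d),0,\epsilon)$, so that $z'=\bar z$. A policy that is optimal on $c'$ cannot improve on the exponent $1-1/(\bar z+q)$ on $c$, although the minimax exponent of $c$ is $1-1/(z+q)$. The zooming exponent is thus exactly the price of remaining optimal for every growth exponent in the case $k=0$.

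Part (i) shows that an unknown moment order can be free. Take $d=2$, $\alpha=1$, $c=(1,0,1)$ and $c'=(2,0,1/2)$. One policy has regret $\widetilde{\mathcal{O}}(T^{1/2})$ on $c$ and $\widetilde{\mathcal{O}}(T^{3/4})$ on $c'$, and both exponents are optimal. If $c$ is enlarged to $(1,1,1)$, its minimax regret is still $\Theta(T^{1/2})$, but optimality on $c'$ now forces the exponent $3/4$ on $c$ as well.

\subsection{Audited Search}
Put $\iota=\log(2T^2)$. A \textbf{ledger} with parameters $(\eta,u)$ keeps the sum $S_n$ of Lemma~\ref{lem:clip}, with $a=a(\eta,u)$, over the rounds assigned to it. It raises an \textbf{alarm} as soon as $S_n<-n\eta-a\iota$.

The procedure $\textsc{Check}(x,\tau,\eta,u)$ opens a new ledger with parameters $(\eta,u)$. It plays $x$ with reference value $\tau$ for
\[
n(\eta,u)=\lceil a(\eta,u)\,\iota/\eta\rceil
\]
rounds. It stops and fails at an alarm, and it passes otherwise.

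We use the closed dyadic subcubes of $[-1,1]^d$ that meet $B_d$. Each such cube $A$ has a fixed representative $x_A\in A\cap B_d$. We put $\omega_A=H(\text{side of }A)^\alpha$, which bounds the oscillation of $b$ on $A\cap B_d$.

In state $(y,v)$ with width $\Delta$, the procedure $\textsc{Search}(\beta,u,\bar u)$ sets $\tau=v+3\Delta/4$ and opens one \textbf{audit ledger} with parameters $(\Delta/40,\bar u)$. It then visits cubes depth first, starting from $[-1,1]^d$. A visit to $A$ has three steps.
\begin{enumerate}
\item Run $\textsc{Check}(x_A,\tau-\omega_A,\omega_A,u)$. If it fails, end the visit.
\item Play $x_A$ for $n(\omega_A,u)$ further rounds, assigning them to the audit ledger with reference value $\tau-5\omega_A$. At an alarm, end the whole search without output.
\item If $\omega_A\le\Delta/20$, end the search with output $x_A$. Otherwise visit the children of $A$ that meet $\{x:\|x-y\|\le H\Delta^\beta\}$.
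\end{enumerate}
The checks rely on the guessed tail exponent $u$. The audit uses a safer exponent $\bar u$, whose higher cost is paid once per search.

A class $c'\in\mathcal{I}$ is \textbf{active} at level $j$ if $\Delta_j\ge T^{-\rho(c')}$. Its \textbf{rounded pair} $(\beta,u)$ is obtained by rounding $1/\gamma'$ down and $q'$ up to multiples of $1/\log T$. There are $\mathcal{O}(\log^2T)$ distinct rounded pairs.

\begin{algorithm}[H]
\caption{Audited Level Search}\label{alg:adapt}
\begin{algorithmic}[1]
\Require time horizon $T$, family $\mathcal{I}$, target exponents $\rho$
\For{$j=0,1,\dots$, subject to the fallback rule below}
\State if no class is active, stay at level $j$ and play $y_j$ from now on
\State let $\bar u$ be the largest $u$ among the rounded pairs of the active classes
\For{each distinct rounded pair $(\beta,u)$ of an active class}
\State run $\textsc{Search}(\beta,u,\bar u)$
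\If{it outputs $x$ and $\textsc{Check}(x,v_j+\Delta_j/2,\Delta_j/16,\bar u)$ passes}
\State accept $x$ and leave the inner loop
\EndIf
\EndFor
\State update the state by \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Fallback rule.} Before round $t+1$, let $j$ be the current level, and find the largest $i\in\{0,\dots,j\}$ with
\begin{align}\label{eq:guard}
t\,v_i-\sum_{s\le t}r_s\le4T\Delta_i .
\end{align}
If $i=j$, make the next play of Algorithm~\ref{alg:adapt}. Otherwise pause the algorithm for this round and play $y_i$, or $y_0$ if no index qualifies. This rule protects the player once the true class has stopped being active.

\section{Conclusion and Future Work}
We determined the order of the minimax regret of the heavy-tailed NB problem for every moment order, every H\"older exponent in $(0,1]$ and arbitrary optimal sets. We also described all regret exponents that one policy can attain when the growth exponent, the dimension of the optimal set and the moment order are unknown. Our constants are exponential in $d$ and have not been optimized. The lower bounds assume that $H$ is not too small, and both algorithms use the horizon. It remains open whether the logarithmic factors in Theorem~\ref{thm:adapt} can be removed.

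\appendix

\section{Proof of Lemma~\ref{lem:clip}}
\begin{proof}
For every real $y$, we have $\exp([y]_1)\le1+y+|y|^p$. For $|y|\le1$ this follows from $e^y\le1+y+y^2$. The right side is at least $3$ for $y>1$ and at least $1$ for $y<-1$, which covers the other cases.

Let $Y_t=(r_t-\tau_t)/a$. By Minkowski's inequality and $(u-1)\epsilon\ge1$,
\[
\E[|Y_t|^p\mid\mathcal{F}_{t-1}]\le\left(\frac\sigma a\right)^p=\frac\sigma a\left(\frac\eta\sigma\right)^{(u-1)\epsilon}\le\frac\eta a .
\]
Hence, for either sign,
\[
\exp\Big(\pm\frac1a\Big(S_n-\sum(b(X_t)-\tau_t)\Big)-\frac{n\eta}a\Big)
\]
is a nonnegative supermartingale starting at $1$. By Ville's inequality, each of the two ever exceeds $2/\delta$ with probability at most $\delta/2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Distances in $B_d$ are at most $2\le H$, so Assumption~\ref{as:growth} becomes weaker as $\gamma$ increases. If $\gamma>\gamma'$, we may therefore replace $c$ by its subclass $(\gamma',0,\epsilon)$, which leaves $\zeta=z'$ unchanged. From now on $\gamma\le\gamma'$.

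\medskip\noindent\textbf{Reward functions.} Set $w=\max\{1/\gamma',(1-k/d)/\gamma\}$. Then $0<w\le1/\gamma$ and $d(1/\alpha-w)=\zeta$. Take
\[
\Delta_*=\min\{\nu/2,(8\sqrt d)^{-1/w}\},\qquad \ell=2\lceil\Delta^{1/\gamma-1/\alpha}\rceil,\qquad n=\lceil\Delta^{w-1/\gamma}\rceil .
\]
Let $Q$ be a cube centered at the origin and divided into $n^d$ cubic blocks, each consisting of $\ell^d$ cubic cells of side $2\Delta^{1/\alpha}$. Cells are taken to be open. A block has side at most $8\Delta^{1/\gamma}$, and $Q$ has side at most $16\Delta^w$, so $Q\subset B_d$. Mark one cell in each block. The number of unmarked cells is at least $(n\ell)^d/2\ge\Delta^{-\zeta}$.

For a cell $A$ with center $x_A$, let $g_A(x)=(\Delta-\|x-x_A\|^\alpha)_+$, which vanishes outside $A$. Define
\[
b_0(x)=-\dist(x,Q)^\alpha+\frac12\sum_{A\text{ marked}}g_A(x),\qquad b_A=b_0+g_A\quad(A\text{ unmarked}).
\]
The bumps have disjoint supports, so their sum equals their maximum. All these functions therefore have H\"older constant at most $2$, and they are bounded by $1$. This gives Assumption~\ref{as:holder}.

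The maximizers of $b_0$ are the marked centers. If a point $x$ has gap $G<\Delta/2$, it lies in a marked cell and $\dist(x,M)\le(2G)^{1/\alpha}\le2^{1/\alpha}G^{1/\gamma}$. If $G\ge\Delta/2$, then $\dist(x,Q)\le\min\{1,G\}^{1/\alpha}\le G^{1/\gamma}$, and
\[
\dist(x,M)\le\dist(x,Q)+8\Delta^{1/\gamma}\le(1+8\cdot2^{1/\alpha})G^{1/\gamma}.
\]
Thus $b_0$ satisfies Assumption~\ref{as:growth} with exponent $\gamma$. For Assumption~\ref{as:dim}, first let $s\le\Delta^{1/\gamma}$. Then $|M|=n^d\le2^d\Delta^{-k/\gamma}\le2^ds^{-k}$. If $s>\Delta^{1/\gamma}$, then $\Delta^w\le s^{1-k/d}$, and $Q$ itself is covered by $(8\Delta^w/s+1)^d\le9^ds^{-k}$ cubes of side $2s$.

The function $b_A$ has the unique maximizer $x_A$. If a point $x$ has gap $G<\Delta/2$, it lies in $A$ and $\|x-x_A\|=G^{1/\alpha}\le G^{1/\gamma'}$. Otherwise, since $w\ge1/\gamma'$,
\[
\|x-x_A\|\le\dist(x,Q)+16\Delta^w\le(1+16\cdot2^{1/\alpha})G^{1/\gamma'}.
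\]
So $b_0$ is admissible for $c$, and every $b_A$ is admissible for $c'$.

\medskip\noindent\textbf{Noise.} Let $m\ge0$, $\pi\in(0,1]$ and $r\in(1,2]$ satisfy $2m^r\pi^{1-r}\le\nu^r$. For $h\ge0$, consider the law with mass $1-\pi$ at $0$ and mass $\pi/2$ at each of $m/\pi\pm h$. Its mean is $m$. Its central $r$-th moment is continuous in $h$, is at most $2m^r\pi^{1-r}$ at $h=0$, and tends to infinity with $h$. Choose the least $h$ for which this moment equals $\nu^r$, and call the law $\mathcal{L}(m,\pi,r)$.

Put $\pi_0=1/(4T)$ and $\pi_1=(2\Delta/\nu)^{q'}\le1$. In every problem below, the reward at $x$ is $b_0(x)+Y$ with a fresh variable $Y$.
\begin{itemize}
\item In problem $0$, $Y\sim\mathcal{L}(0,\pi_0,p)$.
\item In problem $A$, $Y\sim\mathcal{L}(g_A(x),\pi_1,p')$ for $x\in A$, and $Y\sim\mathcal{L}(0,\pi_0,p')$ elsewhere.
\end{itemize}
These laws exist because $2\Delta^{p'}\pi_1^{1-p'}=2^{1-p'}\nu^{p'}$. Problem $0$ has mean reward $b_0$ and belongs to $c$. Problem $A$ has mean reward $b_A$ and belongs to $c'$. All of them attain equality in \eqref{eq:noise}.

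\medskip\noindent\textbf{Change of measure.} Let $N$ count the plays in marked cells, and let $N_A$ count those in $A$. In problem $0$, each play outside the marked cells costs at least $\Delta/2$. In problem $A$, each play inside them costs at least $\Delta/2$. The hypothesis gives $\E_0N\ge3T/4$ and $\E_AN\le T/4$, so the two laws of the history are at total variation distance at least $1/2$.

Now couple the two runs until their rewards first differ. In one round this happens with probability at most $\pi_0+\pi_1\mathbf{1}\{X_t\in A\}$. Therefore $1/2\le T\pi_0+\pi_1\E_0N_A$, that is, $\E_0N_A\ge1/(4\pi_1)$. Summing over the unmarked cells,
\[
\E_0[\Reg(T)]\ge\frac\Delta2\cdot\frac{\Delta^{-\zeta}}{4\pi_1}=\frac18\left(\frac\nu2\right)^{q'}\Delta^{-(1/\epsilon'+\zeta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Apply the construction with both classes equal to $(\gamma,0,\epsilon)$. Then $n=1$, so every function used has a unique maximizer. Choose $\Delta$ by $\Delta^{z+q}=(\nu/2)^q/(2T)$. If all the regrets were at most $\Delta T/8$, the last display would give $\E_0[\Reg(T)]\ge\Delta T/4$, a contradiction.
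\end{proof}

\section{Proof of Theorem~\ref{thm:known}}
\begin{lemma}[screening]\label{lem:screen}
Let $[v,v+\Delta]\subset[-H,H]$, $I\ge1$ and $D=\Delta+(v-b(x))_+$. Conditionally on the past, let $P$ be the probability that $\textsc{Screen}(x,v,\Delta,I)$ accepts, and let $N$ be its number of plays.
\begin{itemize}
\item[(a)] If $b(x)\ge v+\Delta/2$, then $P\ge1/2$.
\item[(b)] If $b(x)<v+\Delta/4$, then $P\le8^{-I}$ and $DP\le5\Delta\,8^{-I}$.
\item[(c)] In all cases, $D\,\E N\le C\Delta^{1-q}(1+I^{2q+2}P)$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), the point is rejected only if some estimate misses its accuracy. This has probability at most $2\sum_{i\ge1}8^{-i}=2/7$.

Let $P_0$ be the probability of passing all coarse stages, and let $N_0$ be the number of plays in them. We claim that
\begin{align}\label{eq:coarse}
DP_0\le5\Delta,\qquad D\,\E N_0\le C\Delta^{1-q}.
\end{align}
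Coarse stage $i$ uses at most $Ci(2^i\Delta)^{-q}$ plays. Hence $N_0\le C\Delta^{-q}$, which proves the claim if $D\le5\Delta$. Otherwise, let $i_0\ge1$ be the largest integer with $2^{i_0+1}\Delta<v-b(x)$. Stage $i_0$ exists because $v-b(x)\le2H$, and $D\le5\cdot2^{i_0}\Delta$. This stage is passed with probability at most $8^{-i_0}$, which gives the first inequality. Since $q\ge2$, we also have
\[
D\,\E N_0\le5\cdot2^{i_0}\Delta\Big(\sum_{i\ge i_0}Ci(2^i\Delta)^{-q}+8^{-i_0}C\Delta^{-q}\Big)\le C\Delta^{1-q}.
\]

In case (b), we have $b(x)<\lambda_{I+1}$. The last fine stage is then passed with conditional probability at most $8^{-I}$. So $P\le P_08^{-I}$, and (b) follows from \eqref{eq:coarse}.

For (c), note that $\lambda_i-\lambda_{i+1}=\Delta/(4i(i+1))$, so fine stage $i$ uses at most $Ci^{2q+1}\Delta^{-q}$ plays. Let $m$ be the least index with $b(x)\ge\lambda_m$, with $m=\infty$ if there is none. For $3\le i\le m$ we have $b(x)<\lambda_{i-1}$, so stage $i-2$ is passed with conditional probability at most $8^{2-i}$. Every fine stage $i\le m$ is therefore reached with probability at most $P_08^{2-i}$. By \eqref{eq:coarse}, these stages contribute at most $C\Delta^{1-q}$ to $D\,\E N$.

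If $m<I$, then $D=\Delta$. A run that reaches stage $m$ ends in acceptance with conditional probability at least $6/7$, so this stage is reached with probability at most $7P/6$. The stages after it contribute at most $C\Delta^{1-q}I^{2q+2}P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
For the analysis, continue the run past round $T$ with noiseless rewards, so that all $J$ levels are completed. We have $K_j\le C\Delta_j^{-z}$, $\Delta_j=(4/3)^{m_j}\Delta_J$, and $\frac34T^{-1/(z+q)}\le\Delta_J\le T^{-1/(z+q)}$.

Suppose the state at level $j$ is valid. There are at most $K_jm_j$ screenings, so Lemma~\ref{lem:screen}(b) bounds the probability of (E1) by $K_jm_j8^{-I_j}\le2^{-m_j}$. Some maximizer lies within $H\Delta_j^{1/\gamma}$ of $y_j$. Since Euclidean projection is nonexpansive, one of the candidates is within $\sqrt d\,h_j$ of this maximizer and has gap at most $\Delta_j/4$. If $b^*>v_j+3\Delta_j/4$, Lemma~\ref{lem:screen}(a) applies to this candidate in each pass. So (E2) also has probability at most $2^{-m_j}$.

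Let $W=\max_{j\le J}(b^*-v_j-\Delta_j)_+$. If all states are valid, then $W=0$. If the first invalid state is that of level $j+1$, then $W\le b^*-v_j\le\Delta_j$, because the $v_i$ never decrease. Hence
\[
\E W\le\sum_{j<J}2\cdot2^{-m_j}\Delta_j\le2\Delta_J\sum_{m\ge1}(2/3)^m=4\Delta_J .
\]
Let $W'=(v_J-b(y_J))_+$. It is positive only if the last acceptance was an error of type (E1), and it is then at most the quantity $D$ of that screening. Lemma~\ref{lem:screen}(b) does not require a valid state, so
\[
\E W'\le\sum_{j<J}K_jm_j\cdot5\Delta_j8^{-I_j}\le10\Delta_J .
\]

A play of $x$ at level $j$ has gap at most $W+\Delta_j+(v_j-b(x))_+$. A play of $y_J$ has gap at most $W+\Delta_J+W'$. At most one point is accepted per level, so the conditional acceptance probabilities within a level have expected sum at most $1$. Lemma~\ref{lem:screen}(c) now gives
\[
\E[\Reg(T)]\le15T\Delta_J+C\sum_{j<J}\Delta_j^{1-q}\big(K_jm_j+I_j^{2q+2}\big).
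\]
Since $I_j\le C(1+\log K_j)m_j$, we have $I_j^{2q+2}\le CK_jm_j^{2q+2}$. The last sum is therefore at most
\[
C\Delta_J^{1-q-z}\sum_{m\ge1}m^{2q+2}(3/4)^{m(z+q-1)}\le C\,T^{1-\frac1{z+q}}.
\]
Assumption~\ref{as:dim} was not used. The matching lower bound is Corollary~\ref{cor:lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}
\begin{proof}[Proof of necessity]
If $\min\{\rho(c),\rho(c')\}=0$, there is nothing to prove. Otherwise take $0<s<\min\{\rho(c),\rho(c')\}$ and $\Delta=T^{-s}$. For large $T$, Theorem~\ref{thm:lower} applies and yields $s(1/\epsilon'+\zeta)\le1-\rho(c)$. Let $s$ increase to the minimum.
\end{proof}

\begin{proof}[Proof of sufficiency]
Fix a problem in $c\in\mathcal{I}$. Let $j^*$ be the first level at which $c$ is not active. Then $\Delta_{j^*}<T^{-\rho(c)}$ and $j^*=\mathcal{O}(\log T)$.

Call a ledger with parameters $(\eta,u)$ \emph{reliable} if $u\ge q$. Each round starts at most one ledger, and all reference values lie in $[-11H,11H]$. With probability at least $1-1/T$, the conclusion of Lemma~\ref{lem:clip} with $\delta=T^{-2}$ therefore holds for every reliable ledger. The complementary event contributes at most $2H$ to the expected regret, and we exclude it from now on. Every reliable ledger then has two properties:
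\begin{itemize}
\item[(L1)] it raises no alarm as long as $b(X_t)\ge\tau_t$ in all its rounds;
\item[(L2)] if it has raised no alarm after $n$ rounds, then $\sum(\tau_t-b(X_t))\le2n\eta+2a\iota$.
\end{itemize}
In particular, a reliable $\textsc{Check}(x,\tau,\eta,u)$ passes if $b(x)\ge\tau$, and it passes only if $b(x)\ge\tau-4\eta$. At each level $j<j^*$ we have $\bar u\ge q$, so the audit ledgers and the acceptance checks are reliable.

\medskip\noindent\textbf{Step 1: every state reached at a level $j\le j^*$ is valid.} Consider a valid state $(y,v)$ of width $\Delta$ at a level below $j^*$. An accepted point has $b(x)\ge v+\Delta/2-\Delta/4$, which excludes (E1).

Suppose that $b^*>\tau=v+3\Delta/4$, and consider the search run with the rounded pair of $c$. Its checks are reliable. Every cube that passes has $b(x_A)\ge\tau-5\omega_A$, so the audit raises no alarm by (L1). The search region contains a maximizer. Indeed, $H\Delta^\beta\ge H\Delta^{1/\gamma}$ if $\Delta\le1$, and the region contains $B_d$ otherwise. Every cube containing this maximizer has $b(x_A)\ge\tau-\omega_A$ and passes its check when visited. The search therefore outputs some point, and this point has value at least $\tau-5\Delta/20=v+\Delta/2$. It passes the acceptance check. So the level accepts either this point or an earlier one, which excludes (E2).

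\medskip\noindent\textbf{Step 2: the cost of one search.} At a level below $j^*$, consider the search with the rounded pair $(\beta,u)$ of any active class $c'$. Its checks need not be reliable. Write $n_A=n(\omega_A,u)$ and $\bar a=a(\Delta/40,\bar u)$. Every visited cube has $\omega_A\ge\Delta/40$, because $\omega$ decreases by a factor of at most $2$ from parent to child.

For an audit round $t$ at the cube $A$, put $\omega_t=\omega_A$. Since $b^*\le\tau+\Delta/4$, we have
\[
\tau_t-b(X_t)\ge G(X_t)-\Delta/4-5\omega_t\ge G(X_t)-15\omega_t .
\]
Apply (L2), and allow $2H$ for a possible alarm round. This gives
\[
\sum_{\text{audit rounds}}\big(G(X_t)-17\omega_t\big)\le2\bar a\iota+2H .
\]
Call $A$ \emph{near-optimal} if $G(x_A)\le35\omega_A$. The summand is always at least $(G(X_t)+\omega_t)/2-18\omega_t$. It is at least $(G(X_t)+\omega_t)/2$ when $A$ is not near-optimal. Hence
\begin{align}\label{eq:audit}
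\sum_{\text{audit rounds}}\big(G(X_t)+\omega_t\big)\le4\bar a\iota+4H+36\sum_{\substack{A\text{ visited,}\\ \text{near-optimal}}}n_A\omega_A .
\end{align}
A child of $A$ is checked only after all $n_A$ audit rounds of $A$ have been played. There are at most $2^d$ children. Each is checked for at most $Cn_A$ rounds at a point with gap at most $G(x_A)+\omega_A$. Apart from $C\iota$ for the check at the root, the regret of the whole search is thus at most $C$ times the left side of \eqref{eq:audit}. By (L2), the subsequent acceptance check costs at most $C\iota\Delta^{1-\bar u}$.

It remains to count the visited near-optimal cubes of one depth. They share a value $\omega\in[\Delta/40,2H]$ and have side $(\omega/H)^{1/\alpha}$. Since $\Delta\ge1/T$, the rounding of exponents changes powers of $\Delta$ by at most constant factors. The cubes meet the search region, so their number is at most
\[
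C(1+\Delta^\beta\omega^{-1/\alpha})^d\le C\Delta^{-z'}.
\]
Their representatives also lie within $H(35\omega)^{1/\gamma}$ of $M$. By Assumption~\ref{as:dim} with $s=\min\{1,\omega^{1/\gamma}\}$, their number is at most
\[
C\omega^{-k/\gamma}(1+\omega^{1/\gamma-1/\alpha})^d\le C\Delta^{-\bar z}.
\]
There are $\mathcal{O}(\log T)$ depths, and $n_A\omega_A\le C\iota\Delta^{-1/\epsilon'}$. The search and its acceptance check together therefore cost at most
\[
C\log^2T\,\Big(\Delta^{-(1/\epsilon'+\min\{z',\bar z\})}+\Delta^{1-\bar u}\Big).
\]
Both $c$ and $c'$ are active, so $\Delta\ge T^{-\min\{\rho(c),\rho(c')\}}$. By \eqref{eq:frontier}, the first term in parentheses is at most $T^{1-\rho(c)}$. The second is at most $CT^{1-\rho(c)}$, by \eqref{eq:frontier} applied to $c$ and an active class that determines $\bar u$. These bounds also cover a search cut short by the horizon.

Summing over $\mathcal{O}(\log^2T)$ rounded pairs and $\mathcal{O}(\log T)$ levels, the total regret $\Sigma$ of all searches and acceptance checks below level $j^*$ satisfies
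\[
\Sigma\le C\,T^{1-\rho(c)}\log^5T .
\]

\medskip\noindent\textbf{Step 3: the remaining rounds.} Let $Z=\max_{t\le T}|\sum_{s\le t}\xi_s|$. For every level $i\le j^*$ that has been reached, Step 1 gives $0\le b^*-v_i\le\Delta_i$, and so
\begin{align}\label{eq:sandwich}
\Reg(t)-T\Delta_i-Z\le t\,v_i-\sum_{s\le t}r_s\le\Reg(t)+Z .
\end{align}
Consider round $t+1$, with current level $j$ and with index $i$ selected by \eqref{eq:guard}. There are three cases.

$1^\circ$ $i=j<j^*$. The round is counted in $\Sigma$.

$2^\circ$ $i\ge j^*$. Since $v_{j^*}\le v_i$ and $\Delta_i\le\Delta_{j^*}$, inequality \eqref{eq:guard} also holds at $j^*$. By \eqref{eq:sandwich}, $\Reg(t)\le5T\Delta_{j^*}+Z$. Applying this to the last round of this kind shows that all such rounds together cost at most $5T\Delta_{j^*}+Z+2H$.

$3^\circ$ $i<\min\{j,j^*\}$, or no index qualifies. In the first case \eqref{eq:guard} fails at $i+1$, so \eqref{eq:sandwich} gives $3T\Delta_i=4T\Delta_{i+1}<\Reg(T)+Z$. In the second case it gives $4T\Delta_0<\Reg(T)+Z$. Either way, the point played has gap at most $(\Reg(T)+Z)/(3T)$.

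Adding the three cases and rearranging, we obtain
\[
\Reg(T)\le\tfrac32\big(\Sigma+5T\Delta_{j^*}+2H\big)+2Z .
\]
For martingale differences and $1\le p\le2$, the von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum_t\xi_t|^p\le2\sum_t\E|\xi_t|^p$. Together with Doob's maximal inequality, it gives $\E Z\le2q\nu T^{1/p}$. Finally, \eqref{eq:frontier} with $c'=c$ gives $\rho(c)\le1/q$, so $T^{1/p}\le T^{1-\rho(c)}$. Taking expectations proves the bound.
\end{proof}

\section{Proof of Corollary~\ref{cor:adapt}}
\begin{proof}
We use the identity $1/\epsilon'+\min\{z',\bar z\}=z'+q'-1-(z'-\bar z)_+$.

(i) If $z'+q'\le z+q$, then both \eqref{eq:frontier} and the stated inequality hold. Otherwise $\rho(c')<\rho(c)$, and \eqref{eq:frontier} becomes $\rho(c)\le\rho(c')(1+(z'-\bar z)_+)$, which is the stated inequality. When $k=0$ and $q'=q$, it follows from $z+q\ge1$.

(ii) If $\rho(c)>\rho(c')$, then \eqref{eq:frontier} gives $\rho(c)\le1-\rho(c')(z'+q'-1)=\rho(c')$, a contradiction.

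(iii) Under either hypothesis, $z'\le\bar z$ for all pairs. The stated bound makes the left side of \eqref{eq:frontier} at most $s+(1-s)$. Conversely, let $s=\sup\rho$, and apply \eqref{eq:frontier} along classes $c$ with $\rho(c)\to s$. This gives $s+\rho(c')(1/\epsilon'+z')\le1$ for every $c'$.
\end{proof}

\end{document}
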